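# Good Policy Identification with Fewer Episodes than States

Claude

*Autonomous unpublished manuscript*

## Abstract

Good Policy Identification (GPI) asks for a policy whose value reaches a given threshold in an unknown episodic MDP. At a fixed confidence level, the known guarantees are at least linear in the number of states $S$, just as for finding a near-optimal policy. We show that GPI is polynomially cheaper when the threshold is close to the value of a known randomized reference policy. Normalize returns to $[0,1]$, let $H$ be the horizon, and suppose that some policy of bounded concentrability beats the reference by $\epsilon$. For large $S$, a policy that beats the reference by a small margin $g\ge0$ can be found and certified with confidence $1-\delta$ in
$$\tilde\Theta\left(\frac{(SH)^{2/3}\log^{1/3}(1/\delta)}{\epsilon^{4/3}}+\frac{SH\,g}{\epsilon^2}\right)$$
episodes, for any number of actions. Our bounds match up to logarithmic factors, including in $H$, throughout the regime of fewer episodes than states. For fixed $H$ they also match outside this regime. The main tool is a horizon-free stability result for imitating successful episodes. The policy may be changed by an inverse logarithmic amount at every step without any non-negligible state losing more than a constant factor of its visiting probability.

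## 1 Introduction

Li and Cheung [1] introduced GPI for applications in which a good enough policy suffices, such as finding a treatment protocol that meets a standard of care. Their algorithm BEE-GPI removes the numbers of states and actions from the coefficient of $\log(1/\delta)$. At any fixed $\delta$, however, its guarantee is no better than the cost of learning a near-optimal policy, and their lower bound is linear in $S$. This leaves the motivating question open: when is a good policy substantially cheaper than the best one?

In applications the threshold usually comes from a policy that is already in use, or from the randomized policy of a trial. We show that the distance between the threshold and the value of this policy governs the cost. When the distance is small, the agent can find a qualified deterministic policy, and prove that it is qualified, while most states have never been visited.

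**Main Contributions.** Let $D=SH$ and define
$$T(\epsilon,g,L)=\frac{L+\sqrt{DL}}{\epsilon^2}+\frac{D^{2/3}L^{1/3}}{\epsilon^{4/3}}+\frac{Dg}{\epsilon^2}+\frac{Dg^2}{\epsilon^4}.\tag{1}$$
Here $\epsilon$ measures how improvable the reference is, $g$ is the required gain, and $L$ is essentially $\log(1/\delta)$. We have three results.

1. We give a $\delta$-PAC algorithm that knows neither $\epsilon$ nor $g$. It uses $O(T\log D)$ episodes whenever this is below $S$. For fixed $H$, it uses $O(T)$ episodes for all $S$, $\epsilon$, $\delta$ and all $g$ up to a constant fraction of $\epsilon$ (Theorem 2).
2. We prove that damped imitation of $n\le S$ successful episodes gains $\tilde\Omega(\epsilon^2n/(SH))$, up to an error $O(n^{-1/2})$ (Theorem 3). No learning method has a better worst-case gain, apart from the logarithm.
3. Every $\delta$-PAC algorithm needs $\Omega(T)$ episodes (Theorem 4).

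For example, fix $H,\epsilon,\delta$ and let $g=S^{-u}$ with $u>0$. The minimax sample complexity is then $\Theta(S^{\max\{2/3,\,1-u\}})$.

**Notation.** We write $z_+=\max\{z,0\}$ and $\omega(z)=\min\{z,\sqrt z\}$. The letters $c$ and $K$ denote positive absolute constants that may change between occurrences.

**Problem Formulation.** We use the model of [1]. There are $S$ states, $A$ actions and $H$ steps. The rewards $r_h(s,a)\in[0,1]$ are known. The initial distribution and the step-dependent transition kernels are unknown. We divide all rewards by $H$, so that the return $G$ of an episode, the values $V^\pi$ and $V^*$, and the threshold $\mu$ lie in $[0,1]$.

An instance is *positive* if $V^*>\mu$ and *negative* if $V^*<\mu$. A deterministic Markov policy $\sigma$ is *qualified* if $V^\sigma\ge\mu$.

The agent also holds a randomized Markov policy $b$, the *reference*. Any choice is allowed, and the uniform policy is always available. A *site* is a pair $x=(h,s)$, and the sites with the same $h$ form a *layer*. Let $d^\pi(x)$ be the probability that $\pi$ visits $x$, and put $d=d^b$. Let $U(x,a)=Q^b(x,a)-V^b(x)$ be the advantage function of $b$. We write $\mathbb E_b$ for the average over $a\sim b(\cdot|x)$.

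**Definition 1.** The *total advantage* and the *deficit* of the reference are
$$\Gamma=\sum_x d(x)\,\mathbb E_b|U(x,a)|,\qquad g=(\mu-V^b)_+.$$

The performance difference identity [8] states that
$$V^\pi-V^b=\sum_x d^\pi(x)\sum_a\pi(a|x)U(x,a).\tag{2}$$
Suppose that $\pi$ has concentrability $C$, meaning $d^\pi(x)\pi(a|x)\le C\,d(x)b(a|x)$ for all $x,a$. Since $\mathbb E_bU=0$, identity (2) gives
$$\Gamma\ge 2(V^\pi-V^b)/C.\tag{3}$$
Thus the usual single-policy coverage assumption bounds $\Gamma$ from below. For the uniform reference, (3) applies to an optimal policy with $C=A^H$ in every MDP.

**Objective.** The agent chooses a policy for each episode, stops after $\tau$ episodes, and returns a deterministic Markov policy or None. It is *$\delta$-PAC* if, with probability at least $1-\delta$, it returns a qualified policy on each positive instance and None on each negative instance. We seek a $\delta$-PAC algorithm with small $\mathbb E[\tau]$. Correctness must hold whatever the values of $\Gamma$ and $g$.

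## 2 Literature Review

In our normalization, an $\epsilon$-optimal policy costs $\tilde\Theta(SAH/\epsilon^2)$ episodes [4, 5]. With a reference of concentrability $C$, it costs $\tilde O(CSH/\epsilon^2)$ episodes [6, 7]. The bounds for GPI in [1] are also at least linear in $S$. In bandits, finding a good arm is cheaper when good arms are plentiful [2, 3]. Our setting is different, since a typical random policy need not have a certifiable margin over the threshold.

Safe policy improvement seeks a policy that is not worse than a baseline [8, 9, 10]. Learning a candidate and testing it on separate data is standard there [9]. Testing a given policy is studied in [11]. Bastani, Bastani and Chen [12] separate improvement from optimization in a general framework for policy learning. Kong, Brunskill and Valiant [13] estimate the optimal value of a linear contextual bandit from a sublinear sample, without producing a policy. We know of no earlier worst-case bound sublinear in $S$ for finding and certifying an improved policy in an MDP.

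The closest work is in distribution testing. For $g=0$, formula (1) is the sample complexity of testing closeness of two distributions on $D$ points [14, 15]. Gerber, Han and Polyanskiy [16, Proposition 2] attain this rate by learning a separating set through majority votes and validating it. In our language, they obtain the learning curve for a single uniformly randomized binary decision. Our routine Duel extends their idea to arbitrary references and action sets. Our lower bound adapts the constructions of [17, 18].

Treating an MDP one decision at a time loses powers of $H$. Avoiding this loss requires changing all layers at once from the same episodes, which is the purpose of our routine Imitate. It is a damped, empirical form of success conditioning. Russo [19] shows that the population version improves the policy by an amount governed by the variance of $Q^b$ across actions, and transfers this to accurate estimates of the conditioned policy. In our regime that policy cannot be estimated, because most sites have no data. Our stability argument is inspired by reverse hypercontractivity [20], which does not apply directly because the perturbations are biased and dependent.

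## 3 Algorithms and Sample Complexity Upper Bounds

### 3.1 Algorithm NC-GPI

A *sampler* is a distribution over deterministic policies that can be drawn from without using episodes. For a Markov policy $\pi$, the sampler $\mathcal D_\pi$ draws $\sigma(x)\sim\pi(\cdot|x)$ independently at all sites. An episode visits each site at most once, so $\mathbb E_{\sigma\sim\mathcal D_\pi}V^\sigma=V^\pi$.

> **Algorithm 1: Nudge and Certify for GPI (NC-GPI).** For each phase $k=1,2,\dots$, make five attempts, each with fresh data:
>
> 1. $\hat\pi\gets\text{Imitate}(\min\{n_k,S\})$.
> 2. $\mathcal D'\gets\text{Duel}(n_k)$.
> 3. Run $\text{Certify}\big((\mathcal D_b+\mathcal D_{\hat\pi}+\mathcal D')/3,\ \xi_k,\ \eta_k\big)$. If it accepts a policy, return that policy.
>
> Give every second episode to a background $(\delta/2)$-PAC algorithm, such as BEE-GPI. If it stops first, return its answer.

**Step 0: Initialization.** Set
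$$n_k=2^k\lceil D^{2/3}\rceil,\qquad \eta_k=\frac{\delta}{20k^2},\qquad \xi_k=\sqrt{\frac{\log(1/\eta_k)}{n_k}},\qquad \ell=\log(100D^2).$$

**Step 1: Imitate($n$).** Run $b$, keeping each episode with probability $(1+G)/2$, until $n$ episodes have been kept. This takes at most $2n$ episodes in expectation. Let $N_x$ count the kept episodes that visit $x$, and let $\gamma=1/(12\ell)$. If $N_x=0$, put $\hat\pi(\cdot|x)=b(\cdot|x)$. Otherwise put
$$\hat\pi(\cdot|x)=(1-\gamma)\,b(\cdot|x)+\gamma\cdot(\text{empirical distribution of the kept actions at }x).$$

**Step 2: Duel($n$).** At each site draw $a_x^+,a_x^-$ independently from $b(\cdot|x)$. For each layer $h$, run a separate batch of $\mathrm{Poisson}(n/H)$ episodes. In each episode, draw a fair sign $\zeta$, play $a_x^\zeta$ at the site $x$ reached in layer $h$, and follow $b$ elsewhere. Then draw a sign $Y$ with conditional mean $2G-1$, and record the vote $\zeta Y$ at $x$.

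Let $\hat a_x\in\{a_x^+,a_x^-\}$ be the action selected by the majority of the votes at $x$, with ties broken at random. The sampler $\mathcal D'$ picks a uniform layer, uses $\hat a_x$ in that layer, and draws from $b$ elsewhere.

**Step 3: Certify($\mathcal D,\xi,\eta$).** For each $j\ge0$ with $t_j:=2^j\xi\le1$, draw $3^j$ policies from $\mathcal D$. Run each for $\lceil 2t_j^{-2}\log(2\cdot6^j/\eta)\rceil$ episodes. Accept the first policy whose average return is at least $\mu+t_j/2$. This allocation across scales is Levin's work-investment strategy [21].

### 3.2 Performance Guarantee of NC-GPI

**Theorem 1.** *NC-GPI is $\delta$-PAC.*

**Theorem 2.** *Suppose $\Gamma\ge\epsilon$ with $\epsilon\in(0,1]$. Let $L=\log(1/\delta)+\log\log(16H/\epsilon)$. There are absolute constants $c,K$ such that NC-GPI has the following guarantees.*

*(a) If $K\ell\,T(\epsilon,g,L)\le S$, then $\mathbb E[\tau]=O\big(\ell\,T(\epsilon,g,L)\big)$.*

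*(b) If $g\le c\epsilon/H$, then $\mathbb E[\tau]=O\big(T(\epsilon/H,g,L)\big)$.*

Part (a) rests on an instance-dependent learning curve. Define
$$v(x)=\mathbb E_bU(x,a)^2,\qquad \Psi_n=\sum_x d(x)v(x)\min\{1,nd(x)\}.$$

**Theorem 3.** *Let $n\ge2$ and $\ell\ge\log(100nD)$. In every MDP, with probability at least $3/4$, the output of Imitate$(n)$ satisfies*
$$V^{\hat\pi}-V^b\ \ge\ \frac{\Psi_n}{4000\,\ell}-\frac{23}{\sqrt n}.$$
*Moreover $\Psi_n\ge\Gamma^2/(H+D/n)$, which is at least $\Gamma^2n/(2D)$ when $n\le S$.*

We record two consequences of the proofs. Neither uses the background algorithm.

*Strict improvement over a baseline.* Outside an event of probability $\delta/2$, an accepted policy has value strictly above $\mu$. Taking $\mu=V^b$ therefore gives certified policy improvement at the cost in Theorem 2 with $g=0$. If $V^b$ is unknown, each attempt can estimate it within $\xi_k$ using $O(n_k)$ episodes and take the upper confidence bound as $\mu$. Only the constants change.

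*Large state spaces.* Suppose that states are aggregated into $S$ cells and that $b$ depends only on the cell and the step. Define $U(x,a)=\mathbb E[G|x,a]-\mathbb E[G|x]$ under $b$. Part (b) then holds with the same proof, which uses (2) only for changes in a single layer. The cells need not form a Markov process.

**Sketch Proof of Theorems 1, 2, 3.** Let
$$\varphi(n,\epsilon)=\min\{\epsilon,\ \epsilon^2\omega(n/D)\}.$$
With $n$ episodes, Certify detects an excess of order $\sqrt{L/n}$ over the threshold. Formula (1) solves $\varphi(n,\epsilon)\asymp g+\sqrt{L/n}$, so it suffices to gain $\varphi(n,\epsilon)$ from $n$ episodes. Duel achieves this with $\epsilon/H$ in place of $\epsilon$.

For Imitate, each visited site has expected local gain of order $\gamma v(x)$. By (2), these gains are weighted by $d^{\hat\pi}$ rather than by $d$. The usual bound $d^{\hat\pi}\ge(1-\gamma)^Hd$ would force $\gamma=O(1/H)$. We instead track powers $1\pm1/\ell$ of the probability of reaching a site. Their curvature absorbs the perturbation at each step, so errors do not accumulate with $H$. Full proofs are in Appendix A.

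## 4 Sample Complexity Lower Bounds for $\delta$-PAC Algorithms

**Definition 2 (Delayed Decision Instance).** Let $S\ge4$ and let $H$ be even. The actions are $\pm1$ and $b$ is uniform. Three states are called *wait*, *good* and *bad*. The other sites in layers $1,\dots,H/2$ are *contexts*, and there are $m=(S-3)H/2\ge D/8$ of them.

The instance is specified by a distribution $q$ on contexts and a vector $\theta\in[-1,1]^m$. Regardless of its actions, the agent waits until it enters a context $x\sim q$. This is realized by giving *wait* the appropriate conditional transition probabilities. At $x$, action $\zeta$ leads to *good* with probability $(1+\theta_x\zeta)/2$ and otherwise to *bad*. Both states are absorbing. The reward, before normalization, is $1$ at *good* in layers above $H/2$ and $0$ elsewhere.

In such an instance
$$V^\sigma=\frac14+\frac14\sum_xq_x\theta_x\sigma(x),\qquad V^b=\frac14,\qquad \Gamma=V^*-V^b=\frac14\sum_xq_x|\theta_x|.$$
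An optimal policy that follows $b$ outside the contexts has concentrability $2$.

**Theorem 4.** *Let $0<\epsilon\le1/32$, $0\le g\le\epsilon/2$, $\delta\le1/100$ and $\mu=1/4+g$. For every $\delta$-PAC algorithm there is a Delayed Decision Instance with $\epsilon\le\Gamma\le4\epsilon$ on which*
$$\mathbb E[\tau]\ge c\,T\big(\epsilon,g,\log(1/\delta)\big).$$
*This remains true if the algorithm may return a randomized policy.*

The proof is in Appendix B. By Theorem 4, a guarantee of $O(S)$ episodes is possible only if $T=O(S)$. Theorem 2(a) therefore covers the whole sublinear regime, up to logarithms. For fixed $H$, Theorem 2(b) is tight up to a constant whenever $\delta\le1/\log(16H/\epsilon)$, and up to an iterated logarithm otherwise. At $g=\epsilon/2$, the bound recovers the order $SH/\epsilon^2$ of near-optimal learning with two actions.

Our results also show that the range of thresholds stated in [1, Theorem 4] must be narrowed. That range includes the value of the uniform policy. At this threshold Theorem 2(b) gives $O(S^{2/3})$ episodes on every permutation of their Uniform Instance, with the other parameters fixed, whereas their bound is $\Omega(S)$. Their proof assumes that the threshold is at least midway between the worst and best values, and there is no conflict in that range.

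## 5 Conclusion

The cost of GPI depends polynomially on how far the threshold lies above a reference policy. It runs from order $S^{2/3}$ for a certified improvement to order $S$ for a constant fraction of the available gain. When episodes are fewer than states, damped imitation followed by validation is optimal up to logarithms.

Two questions remain. Outside the sublinear regime, our bounds can differ by a factor $H^4$. Also, our bounds are tight in $\Gamma$, but we have not shown that the dependence on a large $C$ inherited from (3) is optimal. Finally, the reference must randomize, since a deterministic one has $\Gamma=0$.

## References

[1] Z. Li and W. C. Cheung. Pure exploration for a good policy in reinforcement learning with bandit feedback. arXiv:2605.23182, 2026.

[2] Z. Li and W. C. Cheung. Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620, 2026.

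[3] J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. AISTATS, 2020.

[4] O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.

[5] Z. Zhang, Y. Chen, J. D. Lee and S. S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024.

[6] T. Xie, N. Jiang, H. Wang, C. Xiong and Y. Bai. Policy finetuning: bridging sample-efficient offline and online reinforcement learning. NeurIPS, 2021.

[7] G. Li, L. Shi, Y. Chen, Y. Chi and Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. Annals of Statistics, 2024.

[8] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[9] P. Thomas, G. Theocharous and M. Ghavamzadeh. High confidence policy improvement. ICML, 2015.

[10] R. Laroche, P. Trichelair and R. Tachet des Combes. Safe policy improvement with baseline bootstrapping. ICML, 2019.

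[11] K. Ariu, P.-A. Wang, A. Proutiere and K. Abe. Policy testing in Markov decision processes. AISTATS, 2026.

[12] H. Bastani, O. Bastani and S. Chen. A hierarchy of policy learning problems. arXiv:2607.03385, 2026.

[13] W. Kong, E. Brunskill and G. Valiant. Sublinear optimal policy value estimation in contextual bandits. AISTATS, 2020.

[14] S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. SODA, 2014.

[15] I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles and E. Price. Optimal testing of discrete distributions with high probability. STOC, 2021.

[16] P. R. Gerber, Y. Han and Y. Polyanskiy. Minimax optimal testing by classification. COLT, 2023.

[17] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Transactions on Information Theory, 2008.

[18] I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. FOCS, 2016.

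[19] D. Russo. Success conditioning as policy improvement: the optimization problem solved by imitating success. ICML, 2026.

[20] E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. Geometric and Functional Analysis, 2013.

[21] L. Levin. One way functions and pseudorandom generators. Combinatorica, 1987.

## Appendix A. Performance Guarantee of Algorithm 1

### A.1 Proof of Main Theorems

For a sampler $\mathcal D$, write $\operatorname{ex}(\mathcal D)=\mathbb E_{\sigma\sim\mathcal D}(V^\sigma-V^b)_+$. We use Theorem 3, proved in A.3, and the following two lemmas, proved in A.2.

**Lemma 5.** *Let $\eta\le1/2$. Certify uses $O(\xi^{-2}\log(1/\eta))$ episodes. It accepts a policy of value at most $\mu$ with probability at most $\eta$. If $\mathbb E_{\sigma\sim\mathcal D}(V^\sigma-\mu)_+\ge7\xi$, it accepts some policy with probability at least $1/2$.*

**Lemma 6.** *If $\Gamma\ge\epsilon$, then with probability at least $1/2$ the output of Duel$(n)$ satisfies $\max\{\operatorname{ex}(\mathcal D_b),\operatorname{ex}(\mathcal D')\}\ge c\,\varphi(n,\epsilon/H)$.*

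**Proof of Theorem 1.** By Lemma 5, some call of Certify accepts an unqualified policy with probability at most $5\sum_k\eta_k<\delta/2$. The background algorithm stops with a correct answer with probability at least $1-\delta/2$. A union bound completes the proof. ∎

**Proof of Theorem 2.** Call phase $k$ *good* if, in each attempt, with probability at least $1/2$ one of the three samplers has $\operatorname{ex}\ge g+21\xi_k$. On this event their mixture meets the hypothesis of Lemma 5. A good phase therefore fails to stop with probability at most $(3/4)^5<1/4$.

A phase costs $O(n_k)$ episodes in expectation, and $n_k$ doubles between phases. Hence $\mathbb E[\tau]=O(n^*)$ whenever $n^*\ge D^{2/3}$ and all phases with $n_k\ge n^*$ are good.

Put $\epsilon'=\epsilon$ in part (a) and $\epsilon'=\epsilon/H$ in part (b). Let $T=T(\epsilon',g,L)$ and $T_0=T(\epsilon',0,L)$. Since $L\ge1$, definition (1) gives
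$$D^{2/3}\le T_0\le 3LD^{2/3}H^2/\epsilon^2,\qquad \varphi(T_0,\epsilon')\ge\sqrt{L/T_0}.$$
If $n_k=\rho T_0$ with $\rho\ge1$, then $2^k\le3\rho LH^2/\epsilon^2$. Thus $\log(1/\eta_k)=O(L+\log\rho)=O(L\sqrt\rho)$, and
$$\xi_k\le K\rho^{-1/4}\sqrt{L/T_0}.\tag{4}$$
Let $K_1$ be a sufficiently large absolute constant.

(a) Take $n^*=K_1\ell T$, which is at most $S$ by assumption. If $n_k\ge n^*$, Imitate keeps between $n^*$ and $S$ episodes. By Theorem 3, with probability at least $3/4$,
$$\operatorname{ex}(\mathcal D_{\hat\pi})\ge V^{\hat\pi}-V^b\ge\frac{K_1}{8000}\cdot\frac{\epsilon^2T}{D}-\frac{23}{\sqrt{T_0}}.$$
We have $\epsilon^2T/D\ge g+\epsilon^2T_0/D\ge g+\sqrt{L/T_0}$. Together with (4), this shows that the phase is good.

(b) Take $n^*=K_1T$ and $n_k\ge n^*$. By (4), $\xi_k\le KK_1^{-1/4}\varphi(n_k,\epsilon')$. The last two terms of (1) give $\varphi(n_k,\epsilon')\ge\min\{\epsilon',\sqrt{K_1}\,g\}$. If $g/\epsilon'$ is below a small enough constant, Lemma 6 shows that the phase is good. ∎

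### A.2 Auxiliary Lemmas

**Proof of Lemma 5.** The number of episodes is
$$O\Big(\sum_j(3/4)^j\xi^{-2}\big(j+\log(1/\eta)\big)\Big)=O\big(\xi^{-2}\log(1/\eta)\big).$$
By Hoeffding's inequality, a deviation of $t_j/2$ in a given direction has probability at most $\eta/(2\cdot6^j)$. Summing over the $3^j$ policies of each level bounds the probability of a wrong acceptance by $\eta$.

Let $X=V^\sigma-\mu\le1$. Then $\mathbb EX_+\le\xi+\sum_jt_j\Pr(X>t_j)$. If $\mathbb EX_+\ge7\xi$, some level must have $\Pr(X>t_j)\ge2\cdot3^{-j}$. That level draws such a policy with probability at least $1-e^{-2}$, and the policy passes its test with probability at least $3/4$. The product exceeds $1/2$. ∎

**Proof of Lemma 6.** Put
$$X_h=\sum_{x\in\text{layer }h}d(x)U(x,\hat a_x),\qquad X=\frac1H\sum_hX_h.$$
Changing one layer does not affect the distribution of sites in that layer. Hence the mean value of $\mathcal D'$ is $V^b+X$, and $\operatorname{ex}(\mathcal D')\ge X$.

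*The mean.* Discard sites with $d(x)=0$. Site $x$ receives a Poisson number of votes with mean $\lambda_x=nd(x)/H$. Given the pair of actions, these votes are independent with mean $z_x=U(x,a_x^+)-U(x,a_x^-)$. In the notation of Lemma 10, given the pair and $N$ votes, $U(x,\hat a_x)$ has mean
$$\tfrac12\big(U(x,a_x^+)+U(x,a_x^-)\big)+\tfrac12|z_x|B_N(|z_x|).$$
The first term has expectation zero. Lemma 10 gives, for every $t\in[0,1]$,
$$100\,\mathbb EU(x,\hat a_x)\ge\mathbb E\min\{|z_x|,\ \omega(\lambda_x)z_x^2\}\ge t\,\mathbb E|z_x|-\frac{t^2}{4\omega(\lambda_x)}.$$
Jensen's inequality gives $\mathbb E|z_x|\ge\mathbb E_b|U(x,a)|$. Within one layer,
$$\sum_x\frac{d(x)}{\omega(\lambda_x)}\le\sum_x\Big(\frac Hn+\sqrt{\frac{Hd(x)}n}\Big)\le\frac Dn+\sqrt{\frac Dn}\le\frac2{\omega(n/D)}.$$
Therefore $100\,\mathbb EX\ge t\epsilon/H-t^2/(2\omega(n/D))$. The choice $t=\min\{1,\omega(n/D)\epsilon/H\}$ yields $\mathbb EX\ge\varphi(n,\epsilon/H)/200$.

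*The fluctuations.* Let $R_h=\sum_{x\in\text{layer }h}d(x)U(x,a_x^+)$. It is a sum of independent centered terms. It is distributed as the conditional mean of $V^\sigma-V^b$ under $\mathcal D_b$, given layer $h$ of $\sigma$. Thus $\mathbb E|R_h|=2\mathbb E(R_h)_+\le2\operatorname{ex}(\mathcal D_b)$.

The terms of $X_h$ are independent by Poisson splitting. Symmetrization, the fact that $\hat a_x\in\{a_x^+,a_x^-\}$, and Khintchine's inequality with desymmetrization give in turn
$$\mathbb E|X_h-\mathbb EX_h|\le2\,\mathbb E\Big(\sum_xd(x)^2U(x,\hat a_x)^2\Big)^{1/2}\le4\,\mathbb E\Big(\sum_xd(x)^2U(x,a_x^+)^2\Big)^{1/2}\le8\sqrt2\,\mathbb E|R_h|.$$
Hence $\mathbb E|X-\mathbb EX|\le23\operatorname{ex}(\mathcal D_b)$. If $\operatorname{ex}(\mathcal D_b)\ge\mathbb EX/92$, we are done. Otherwise Markov's inequality gives $X\ge\mathbb EX/2$ with probability at least $1/2$. ∎

### A.3 Performance Guarantee of Imitate

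Write $\hat d=d^{\hat\pi}$ and $\alpha=1/\ell\le1/4$, so that $\gamma=\alpha/12$. We begin with two facts.

First, let $\Sigma$ be the sum of $v(x)$ along a trajectory of $b$ started at any site. The advantages along this trajectory are among the orthogonal increments of the Doob martingale of its return, which lies in $[0,1]$. Hence $\mathbb E\Sigma\le1/4$ from every starting site. Expanding $\Sigma^j$ in time order and using the Markov property repeatedly (Khasminskii's argument) gives
$$\mathbb E\Sigma^j\le j!\,4^{-j},\qquad \mathbb Ee^\Sigma\le4/3.\tag{5}$$

Second, the kept episodes are independent, each with density $(1+G)/(1+V^b)\in[1/2,2]$ relative to an episode of $b$. Let $\mathcal F_h$ be generated by their first $h$ states and first $h-1$ actions. For $x$ in layer $h$, both $\hat d(x)$ and $N_x$ are $\mathcal F_h$-measurable. Given $\mathcal F_h$, the next actions $a_i$ of the kept episodes are independent. By Bayes' rule, if episode $i$ is at $x$, then
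$$\Pr(a_i=a\mid\mathcal F_h)=b(a|x)\big(1+c_iU(x,a)\big),\qquad c_i\in[1/2,1].\tag{6}$$
Here $1/c_i$ equals $1+V^b(x)$ plus the reward already collected in that episode. In particular, the law in (6) is at most $2b(\cdot|x)$.

**Lemma 7.** *If $d(y)\ge e^{-\ell}$, then $\Pr\big(\hat d(y)\le e^{-4}d(y)\big)\le e^{-\ell}$.*

**Proof.** Let $y$ lie in layer $k$, and put $F(x)=\mathbf 1\{x=y\}$ on that layer. On earlier layers define recursively
$$F(x,a)=\sum_{x'}p(x'|x,a)F(x'),\qquad F(x)=e^{-\alpha v(x)}\,\mathbb E_bF(x,a).$$
Let $J_h=\sum_{x\in\text{layer }h}\hat d(x)F(x)^{1+\alpha}$. Then $J_k=\hat d(y)$, and $J_h>0$ because $\hat\pi\ge(1-\gamma)b$. We show that $J_h^{-\ell}$ is a supermartingale.

For a site with $F(x)>0$, define
$$M=\mathbb E_bF(x,a)^{1+\alpha},\qquad t(a)=\frac{F(x,a)^{1+\alpha}}M,\qquad w=\sqrt t-1,\qquad \kappa=\mathbb E_bw^2.\tag{7}$$
We suppress the dependence of these quantities, and of $v$, on $x$. Since $t-1=2w+w^2$, we have $\mathbb E_bw=-\kappa/2$. Lemma 9 gives $M\ge e^{\alpha(\kappa+v)}F(x)^{1+\alpha}$. Applying Jensen's inequality to the transitions gives
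$$J_{h+1}\ge\sum_x\hat d(x)F(x)^{1+\alpha}\cdot e^{\alpha(\kappa+v)}\sum_a\hat\pi(a|x)t(a).$$
The inner sum is $1$ if $N_x=0$. Otherwise it is the average, over the kept episodes at $x$, of $1+\gamma(t(a_i)-1)\ge1+2\gamma w(a_i)$.

Thus $J_{h+1}/J_h$ is at least a convex combination, with $\mathcal F_h$-measurable weights, of the number $1$ and the numbers $e^{\alpha(\kappa+v)}(1+2\gamma w(a_i))$. The map $z\mapsto z^{-\ell}$ is convex and decreasing, so it suffices to prove
$$\mathbb E\big[(1+2\gamma w(a_i))^{-\ell}\mid\mathcal F_h\big]\le e^{\kappa+v}.\tag{8}$$
For $w\ge-1$, Taylor's theorem gives $(1+2\gamma w)^{-\ell}\le1-w/6+w^2/24$. By (6) and the Cauchy–Schwarz inequality,
$$-\mathbb E[w(a_i)\mid\mathcal F_h]\le\kappa/2+\sqrt{v\kappa}\le\kappa+v/2,\qquad \mathbb E[w(a_i)^2\mid\mathcal F_h]\le2\kappa.$$
These bounds prove (8). Consequently $\mathbb E\,\hat d(y)^{-\ell}\le J_1^{-\ell}$.

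It remains to bound $J_1$. For an episode of $b$, Jensen's inequality and (5) give
$$J_1^{1/(1+\alpha)}\ge\mathbb E\big[\mathbf 1\{\text{visit }y\}e^{-\alpha\Sigma}\big]\ge d(y)\,\mathbb E[e^\Sigma\mid\text{visit }y]^{-\alpha}\ge d(y)\big(3d(y)/4\big)^\alpha.$$
Since $d(y)^\alpha\ge1/e$ and $\alpha\le1/4$, this implies $J_1\ge e^{-3}d(y)$. Markov's inequality completes the proof. ∎

The next lemma shows that no single observation receives a large weight. Let $\mathcal G_h\in\mathcal F_h$ be the event that
$$\hat d(x)\le144\,\ell N_x/n\quad\text{for every }x\text{ in layer }h\text{ with }N_x\ge1.$$

**Lemma 8.** *With probability at least $1-2De^{-\ell}$, all the events $\mathcal G_h$ hold.*

**Proof.** Fix $y$ in layer $k$. Define $F,J_h,M,t,w,\kappa$ as in the preceding proof, with $\alpha$ replaced by $-\alpha$ everywhere. By (5), $F\le4/3$. Lemma 9 now gives
$$F(x)^{1-\alpha}\ge Me^{\alpha\kappa+\alpha(1-\alpha)v}\ge M(1+\alpha\kappa+\alpha v/2).$$
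For a kept episode $i$ at $x$, put $Z_i=M(t(a_i)-1)$. By concavity of $z^{1-\alpha}$,
$$J_{h+1}-J_h\le\sum_{x:\,N_x\ge1,\ F(x)>0}\hat d(x)\Big[\frac\gamma{N_x}\sum_{i\text{ at }x}Z_i-\alpha M(\kappa+v/2)\Big].\tag{9}$$
We have $|Z_i|\le4/3$ and $M(\sqrt t+1)^2\le16/3$. Using (6) and $|U|\le1$,
$$\mathbb E[Z_i\mid\mathcal F_h]=Mc_i\,\mathbb E_b[U(2w+w^2)]\le M(v+2\kappa),$$
$$\mathbb E[Z_i^2\mid\mathcal F_h]\le2M^2\,\mathbb E_b[w^2(\sqrt t+1)^2]\le11M\kappa.$$

Let $\lambda=n/16$. On $\mathcal G_h$, the number $s_x=\lambda\gamma\hat d(x)/N_x$ is at most $3/4$. Since $e^z\le1+z+z^2$ for $z\le1$,
$$\sum_{i\text{ at }x}\log\mathbb E[e^{s_xZ_i}\mid\mathcal F_h]\le\lambda\gamma\hat d(x)M(v+11\kappa)\le\lambda\alpha\,\hat d(x)M(\kappa+v/2).$$
By (9) and conditional independence, $\mathbb E[e^{\lambda J_{h+1}}\mid\mathcal F_h]\le e^{\lambda J_h}$ on $\mathcal G_h$. Iterating and applying Markov's inequality gives
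$$\Pr\big(\mathcal G_1,\dots,\mathcal G_{k-1}\text{ hold and }\hat d(y)>J_1+16\ell/n\big)\le e^{-\ell}.\tag{10}$$
The inequalities of Jensen and Hölder, together with (5), give
$$J_1\le(4/3)^\alpha d(y)^{1-2\alpha}\le8\max\{d(y),e^{-\ell}\}\le8\max\{d(y),1/n\}.$$

The count $N_y$ is binomial with mean at least $nd(y)/2$. If $nd(y)\ge16\ell$, the Chernoff bound gives $N_y\ge nd(y)/4$ except with probability $e^{-\ell}$. Thus for every $y$, outside an event of probability $e^{-\ell}$, the condition $N_y\ge1$ implies $J_1\le128\ell N_y/n$.

Combining this with (10), the probability that $\mathcal G_1,\dots,\mathcal G_{k-1}$ hold and $y$ violates $\mathcal G_k$ is at most $2e^{-\ell}$. Sum over $y$. ∎

**Proof of Theorem 3.** By (2), $V^{\hat\pi}-V^b=\sum_hY_h$, where
$$Y_h=\gamma\sum_{x\in\text{layer }h,\ N_x\ge1}\frac{\hat d(x)}{N_x}\sum_{i\text{ at }x}U(x,a_i).$$
By (6), with sums over the same sites,
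$$\bar Y_h:=\mathbb E[Y_h\mid\mathcal F_h]\ge\frac\gamma2\sum_x\hat d(x)v(x),\qquad \operatorname{Var}(Y_h\mid\mathcal F_h)\le2\gamma^2\sum_x\frac{\hat d(x)^2v(x)}{N_x}.$$
On $\mathcal G_h$ the variance is at most $48\bar Y_h/n$. Also $\sum_h\mathbb E\bar Y_h=\mathbb EV^{\hat\pi}-V^b\le1$. The martingale sum $\sum_h\mathbf 1_{\mathcal G_h}(Y_h-\bar Y_h)$ therefore has variance at most $48/n$. It is at least $-22/\sqrt n$ with probability at least $0.9$.

Let $Z=\sum_xd(x)v(x)\mathbf 1\{N_x\ge1\}$. Sites with $d(x)<e^{-\ell}$ contribute at most $1/n$ to $Z$. By Lemmas 7 and 8, except with probability $0.1+3De^{-\ell}$,
$$V^{\hat\pi}-V^b\ge\frac{\gamma}{2e^4}\Big(Z-\frac1n\Big)-\frac{22}{\sqrt n}.\tag{11}$$

We have $\mathbb EZ\ge\sum_xd(x)v(x)(1-e^{-nd(x)/2})\ge\Psi_n/3$. To bound the variance, let $Z'$ and $N_x'$ be computed without the first kept episode, and let $\Sigma_1$ be the sum of $v$ along that episode. By the Cauchy–Schwarz inequality,
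$$(Z-Z')^2\le\Sigma_1\sum_{x\text{ in episode }1}v(x)\,d(x)^2\,\mathbf 1\{N_x'=0\}.$$
The counts $N'_x$ are independent of the first episode, and
$$d(x)^2\Pr(N_x'=0)\le d(x)^2e^{-nd(x)/4}\le9/n^2.$$
By (5), $\mathbb E\Sigma_1^2\le1/4$. The Efron–Stein inequality gives $\operatorname{Var}Z\le n\,\mathbb E(Z-Z')^2\le9/(4n)$.

Hence $Z\ge\Psi_n/3-5/\sqrt n$ except with probability $0.09$. Substituting in (11) proves the first claim, with total failure probability below $1/4$.

For the second claim, the Cauchy–Schwarz inequality gives
$$\Gamma^2\le\Big(\sum_xd(x)\sqrt{v(x)}\Big)^2\le\Psi_n\sum_x\max\{d(x),1/n\}\le\Psi_n(H+D/n).\qquad∎$$

## Appendix B. Proof of Lower Bound

**Proof of Theorem 4.** Let $L=\log(1/\delta)$ and $\beta=16\epsilon\le1/2$. Call a Delayed Decision Instance *admissible* if $\epsilon\le\Gamma\le4\epsilon$. Admissible instances are positive.

Let $\bar\tau$ be the supremum of $\mathbb E[\tau]$ over admissible instances. We may assume it is finite, and we put $n=\lfloor10\bar\tau\rfloor$. On each admissible instance, the algorithm returns a qualified policy within $n$ episodes with probability at least $0.89$. It suffices to show $n\ge cT(\epsilon,g,L)$.

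If $\theta=0$, the algorithm returns a policy within $n$ episodes with probability at most $\delta$, for every $q$. For $g>0$ this holds because the instance is negative. For $g=0$, lower all success probabilities slightly and take a limit.

Let $Y=\pm1$ record whether an episode reaches *good*. Given its context $x$ and action $\zeta$, the sign $W=\zeta Y$ has mean $\theta_x$ for either action. So $n$ episodes of any adaptive algorithm can be simulated from $n$ independent pairs $(x,W)$.

**Step 1: Reduction to a testing problem.** Let $\rho=8n/m$. Take intensities $\lambda_x\ge\rho$ and let $q$ be proportional to $\lambda$. At each context, observe $\mathrm{Poisson}(\lambda_x)$ signs of mean $\theta_x$. In random order these form an independent sample of pairs. Its size is at least $n$ with probability at least $0.8$, by Chebyshev's inequality.

Let $\mathcal E$ be the event that the sample is this large and the simulated algorithm returns a policy within $n$ episodes. Let $P_0$ be the law of the observations under a prior with $\theta=0$. Let $P_1$ be their law under a prior that is admissible with probability at least $3/4$. Then $P_0(\mathcal E)\le\delta$ and $P_1(\mathcal E)\ge0.75\cdot0.8\cdot0.89>1/2$. By data processing,
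$$\mathrm{KL}(P_1\|P_0)\ge L/2-\log2\ge L/4.\tag{12}$$

Consider $k$ signs whose common mean is uniform on $\{\pm\beta\}$. Their $\chi^2$-divergence from $k$ fair signs is
$$\chi_k^2=\tfrac12\big[(1+\beta^2)^k+(1-\beta^2)^k\big]-1,\qquad\text{so}\qquad\sum_{k\ge0}\frac{z^k}{k!}\chi_k^2=e^z\big(\cosh(z\beta^2)-1\big).\tag{13}$$

**Step 2: Uniform contexts.** Take $\lambda_x=\rho$. Under $P_1$, let the $\theta_x$ be independent and uniform on $\{\pm\beta\}$, so that $\Gamma=4\epsilon$. The contexts are independent, and $\mathrm{KL}\le\log(1+\chi^2)$. By (12) and (13),
$$L/4\le m\log\cosh(\rho\beta^2)\le m\min\{\rho\beta^2,\ \rho^2\beta^4/2\}.\tag{14}$$
Therefore $n\ge c(L+\sqrt{mL})/\beta^2$.

**Step 3: Heavy contexts.** We claim that $m\rho^3\beta^4\ge cL$, which gives $n\ge c\,m^{2/3}L^{1/3}/\beta^{4/3}$. For $\rho>1/2$ the claim follows from (14), so assume $\rho\le1/2$.

Under both priors, make each context *heavy* independently with probability $\rho/4$. A heavy context has $\lambda_x=1$ and $\theta_x=0$. The other contexts are as in Step 2. With probability at least $3/4$, at most $\rho m$ contexts are heavy. The others then have total $q$-mass at least $1/3$, so the instance under $P_1$ is admissible.

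Under $P_0$, a context has $k$ observations with probability at least $\rho/(4e\,k!)$, and its signs are fair. The heavy components of the two laws cancel in their difference. By (13), the $\chi^2$-divergence for one context is at most
$$\sum_k\frac{(\rho^k/k!)^2}{\rho/(4e\,k!)}\chi_k^2=\frac{4e}\rho\,e^{\rho^2}\big(\cosh(\rho^2\beta^2)-1\big)\le14\rho^3\beta^4.$$
Summing over contexts and applying (12) proves the claim.

**Step 4: The required gain.** Use the prior of Step 2 with exactly $n$ pairs, and write $\theta_x=\beta s_x$. Given the pairs and the algorithm's coins, the signs $s_x$ are independent. Let $\bar s_x$ be their conditional means.

Given $k$ observations at $x$, the expectation of $|\bar s_x|$ is the total variation distance between the two possible laws of those observations. By Pinsker's inequality it is at most $\beta\sqrt{2k}$. The count $k$ is an integer with mean $n/m$, so $\mathbb E|\bar s_x|\le\sqrt2\,\beta\,\omega(n/m)$.

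Let $\sigma_x\in[-1,1]$ be the mean action of the returned policy at $x$. Set $\sigma=0$ if no policy is returned within $n$ episodes. Given the pairs and the coins, $\sum_xs_x\sigma_x$ has variance at most $m$. Hence
$$0.89\,g\le\mathbb E\Big|\frac\beta{4m}\sum_xs_x\sigma_x\Big|\le\frac{\sqrt2}4\beta^2\omega(n/m)+\frac\beta{4\sqrt m}.$$
If $g\ge\beta/\sqrt m$, this gives $\omega(n/m)\ge cg/\beta^2$, and so $n\ge c(mg/\beta^2+mg^2/\beta^4)$. Otherwise these two terms sum to at most $2\sqrt m/\beta^2$, which Step 2 already covers.

Since $m\ge D/8$, the four steps give $n\ge cT(\epsilon,g,L)$. ∎

Without the absolute value, Step 4 bounds the expected gain of any method after $n$ episodes by $O(\epsilon^2\omega(n/D))$. This is the optimality claimed for Theorem 3.

## Appendix C. Technical Inequalities

**Lemma 9.** *Let $f\ge0$ be a random variable with finitely many values and $\mathbb Ef>0$. Let $q\in(0,2]\setminus\{1\}$, $t=f^q/\mathbb Ef^q$ and $\kappa=\mathbb E(\sqrt t-1)^2$. Then*
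$$\frac1{q-1}\log\frac{\mathbb Ef^q}{(\mathbb Ef)^q}\ge\kappa.$$

**Proof.** This is a form of the monotonicity of Rényi divergences. The function $\psi(p)=\log\mathbb Et^p$ is convex for $p>0$. It satisfies $\psi(1)=0$ and $\psi(1/2)=\log(1-\kappa/2)\le-\kappa/2$. Its secant slopes therefore satisfy $\psi(p)/(p-1)\ge\kappa$ for all $p\ge1/2$ with $p\ne1$. Take $p=1/q$. ∎

**Lemma 10.** *Let $B_k(z)$ be the mean of the majority of $k$ independent signs of mean $z\in[0,1]$, with ties broken at random. If $N\sim\mathrm{Poisson}(\lambda)$, then $\mathbb EB_N(z)\ge\frac1{50}\min\{1,\omega(\lambda)z\}$.*

**Proof.** For $k=2j+1$, differentiating the binomial tail gives
$$B_k'(z)=k\binom{2j}j4^{-j}(1-z^2)^j.$$
This is nonnegative. On $[0,k^{-1/2}]$ it is at least $\sqrt{k/8}$, because $\binom{2j}j4^{-j}\ge1/\sqrt{2k}$ and $(1-z^2)^j\ge1/2$. Also $B_k(0)=0$ and $B_{2j+2}=B_{2j+1}$. Hence $B_k(z)\ge\frac14\min\{1,\sqrt k\,z\}$ for all $k\ge0$.

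If $\lambda\le1$, use $\Pr(N\ge1)\ge\lambda/2$. If $\lambda>1$, use the Paley–Zygmund bound $\Pr(N\ge\lambda/2)\ge1/8$. ∎
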